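# Multitask Learning of Weighted Automata and Deep Circuits from Two Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of computing a representation shared by many tasks. We show that it can be solved in polynomial time when the representation is *compositional*, as the forward feature map of a weighted automaton is: each feature is a constant-degree rational function of the input and of earlier features. The depth and the input distribution are arbitrary, and each task supplies only two noisy examples. The tasks must span the features, and the computation must not amplify perturbations more than polynomially. The result covers weighted automata, recurrent networks with rational activations, and all Boolean circuits. The learned representation rarely abstains, and it is accurate on every input where it does not. Assuming that noisy parity is hard, none of the three requirements (two examples, spanning, bounded amplification) can be dropped, even for automata with two states.

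## 1 Introduction

In multitask representation learning, each task is a function $x\mapsto\langle\omega,\phi(x)\rangle$ of a common unknown feature map $\phi$. The learner uses many such tasks to find $\phi$, after which a new task is a linear regression. The statistical side of this problem is well understood [4, 10, 22, 28]. For nonlinear $\phi$, however, the general guarantees concern an empirical risk minimizer that we do not know how to compute.

Rabusseau, Balle and Pineau [24] considered the case where $\phi$ is the forward feature map of a weighted finite automaton (WFA). They proposed a spectral algorithm and showed, under an isotropic noise model, that related tasks improve its estimate of a singular subspace. The algorithm needs a complete basis of prefixes and suffixes, and the bound depends on a smallest Hankel singular value. Such requirements are to be expected for a single task, since learning automata from random examples is cryptographically hard [15]. This leaves a more basic question: *can having many tasks remove the hardness itself?*

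We show that it can, for a class much larger than automata. Our starting point is the observation in [24] that the forward map is compositional: it is computed from its own earlier values. Tasks that span such a representation carry information about every stage of its computation. That information is noisy, mixed by unknown weights, and spread over different inputs. Theorem 1 shows that it can nevertheless be used, at a cost polynomial in the depth and under any input distribution.

For WFAs, this gives an algorithm that needs neither a basis nor a bound on Hankel singular values (Corollary 3). For Boolean circuits it gives the following (Corollary 4). Repeatedly pick a random gate, without saying which, and reveal its noisy value on two random inputs. Then *every* circuit can be learned in polynomial time.

**Related work.** Efficient multitask algorithms are known for linear representations [17, 27] and for two-layer networks under specific input distributions [8]. Sharp rates for shared subspaces appear in [6], and learning linear representations from very small tasks is studied in [1]. Spectral guarantees for automata depend on singular values [3, 13]. This dependence has been removed for low-rank distributions by allowing conditional queries [14, 19], whereas our learner is passive.

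The closest results at arbitrary depth use explicit intermediate supervision. Rivest and Sloan [26] learn Boolean circuits, with abstention, from a teacher who presents the gates in order and provides a sample for each. Chain-of-thought results [21, 29] reveal all intermediate values on the same input. Daniely [9] learns an unknown hierarchy of Boolean labels from examples carrying all the labels, and [25] uses an adaptive curriculum. In our setting the features are real-valued, no task need equal a feature, no order is given, and no task has enough data to be learned alone. To our knowledge, Theorem 1 is the first polynomial-time guarantee for learning representations of arbitrary depth from unknown linear readouts.

The proof borrows several ideas: determinant exchanges from barycentric spanners [2], auditing a predictor with tests built from itself [12], first-order bias correction [7], and products of independent labels from one task [17]. Abstention is used as in [18, 26], and convex programs are solved at prediction time as in [19]. The new step is an imputation procedure that preserves all linear relations without identifying any of them. It lets us run Newton's method on a system of equations that we never learn.

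## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row and $\|\cdot\|_2$ is the spectral norm. The *weight* of a polynomial is the sum of the absolute values of its coefficients. Inputs lie in a finite set $\mathcal X\subset[-1,1]^d$. Inputs and labels are rational, and running times are also polynomial in their bit length.

**Weighted automata.** A WFA with $n$ states over an alphabet $\Sigma$ has an initial vector $\alpha$, transition matrices $\mathbf A^\sigma$ and a final vector $\omega$. It maps $u=u_1\cdots u_t$ to $\alpha^\top\mathbf A^u\omega$, where $\mathbf A^u=\mathbf A^{u_1}\cdots\mathbf A^{u_t}$. As in the vector-valued WFAs of [24], tasks share $\alpha$ and the transitions and differ in $\omega$.

**Task environments.** A *task* is a conditional distribution of a label $y\in[-1,1]$ given $x$, with regression function $f(x)=\mathbb E[y\mid x]$. An *environment* is a distribution over tasks. All inputs are drawn independently from one unknown distribution $\mathcal D$ on $\mathcal X$. The learner repeatedly draws a fresh task and receives two independent examples $(x,y),(x',y')$ from it. The *kernel* of the environment is
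$$\mathcal K(x,x')=\mathbb E[f(x)f(x')]=\mathbb E[yy'\mid x,x'].$$

**Statistical queries.** A *test* is a function $g:\mathcal X\to[-1,1]$. A query of tolerance $\tau$ to a map $\psi:\mathcal X\to[-1,1]^m$ submits a test $g$. It receives $\mathbb E[g(x)]$ and $\mathbb E[g(x)\psi(x)]$, with error at most $\tau$ in each coordinate.

## 3 Compositional Feature Maps for Multitask Learning

**Compositional feature maps.** We keep the recursive structure of a WFA's forward map and drop its linearity.

**Definition 1.** *A map $\phi:\mathcal X\to[-1,1]^n$ is* compositional with depth $L$, degree $k$ and sensitivity $S$ *if $[n]$ can be split into $L$ ordered layers and there are polynomials*
$$F_j(x,h)=q_j(x,h)\,h_j-p_j(x,h),\qquad j\in[n],$$
*of degree at most $k$ and weight at most $1$, such that:*

1. *$p_j$ and $q_j$ involve only $x$ and coordinates of $h$ in layers before that of $j$;*
2. *for every $x\in\mathcal X$, we have $F(x,\phi(x))=0$, and the Jacobian $\mathbf J(x)=\partial_hF(x,\phi(x))$ is invertible with $\|\mathbf J(x)^{-1}\|_\infty\le S$.*

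Thus $\phi_j=p_j/q_j$, with no restriction on fan-in. The bound on the weight is only a normalization. The sensitivity measures the total first-order effect of small errors made during the computation. No layer is required to be contractive.

**Example 1.** Consider a recurrent network $h_t=\sigma(\mathbf Wh_{t-1}+\mathbf Vx_t)$ with $h_0=0$, $\sigma(u)=2u/(1+u^2)$ and $\|[\mathbf W\ \mathbf V]\|_\infty\le R$. For a unit with pre-activation $u$, take $F_j=((1+u^2)h_j-2u)/(1+R)^2$. The sequence of states is then compositional with $k=3$ and
$$S=(1+R)^2\max_{x,t}\sum_{s\le t}\|\partial h_t/\partial h_s\|_\infty.$$
So the sensitivity is polynomial whenever the weights and gradients are polynomially bounded.

**A notion of diversity.** We ask that the features lie in the span of the tasks. That span may contain other functions too.

**Definition 2.** *An environment is $(m,\kappa,\gamma)$-*diverse *for $\phi$ if there is a map $\psi:\mathcal X\to\mathbb R^m$ with $\|\psi(x)\|_2\le1$ such that:*

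1. *$\phi=\mathbf B\psi$ for a matrix $\mathbf B$ whose rows have Euclidean norm at most $\kappa$;*
2. *for all tests $g,g'$ and independent $x,x'\sim\mathcal D$,*
$$\big|\mathbb E\big[g(x)g'(x')\big(\mathcal K(x,x')-\langle\psi(x),\psi(x')\rangle\big)\big]\big|\le\gamma.$$

**Example 2.**

(a) *Standard task diversity.* Let $f=\langle\omega,\phi\rangle$ with $\mathbf C=\mathbb E[\omega\omega^\top]\succeq\lambda\mathbf I$. Taking $\psi=\mathbf C^{1/2}\phi$ gives $(n,\lambda^{-1/2},0)$-diversity.

(b) *Unrelated tasks.* Draw uniformly from a pool $f_1,\dots,f_m$. Suppose that each $\phi_j$ is a linear combination of the pool, with a coefficient vector of Euclidean norm at most $R$. Taking $\psi=(f_1,\dots,f_m)/\sqrt m$ gives $(m,R\sqrt m,0)$-diversity. The pool may contain arbitrary other tasks, and the learner is not told which ones matter.

(c) *Private components.* In (a), add to each task a random function $u$ with $\mathbb E[u(x)\mid\omega]=0$. This adds $\mathbb E[u(x)u(x')]$ to the kernel. By Cauchy–Schwarz we may take $\gamma^2=\mathbb E\langle u,u'\rangle_{L^2(\mathcal D)}^2$, where $u'$ is an independent copy of $u$. Private components can therefore be large if they are nearly orthogonal across tasks.

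**Main result.** Throughout, $S,\kappa\ge1$ and $\varepsilon,\beta\in(0,1)$. The symbol $\perp$ denotes abstention.

**Theorem 1.** *There are an absolute constant $c$ and an algorithm with the following property. Let*
$$N=(\kappa(d+m))^{ck}(SL/\varepsilon)^c.$$
*Suppose that $\phi$ is compositional with depth $L$, degree $k$ and sensitivity $S$, and that the environment is $(m,\kappa,1/N)$-diverse for $\phi$. The algorithm receives these parameters and two examples from each of $N\log(2/\beta)$ tasks, and runs in time $\mathrm{poly}(N,\log(1/\beta))$.*

*With probability at least $1-\beta$, it returns a map $\hat\psi:\mathcal X\to[-1,1]^m\cup\{\perp\}$, computable in time $\mathrm{poly}(N)$, such that:*

1. *$\Pr_{x\sim\mathcal D}[\hat\psi(x)=\perp]\le\varepsilon$;*
2. *for some matrix $\hat{\mathbf B}$ with rows of Euclidean norm at most $\kappa$,*
$$\|\hat{\mathbf B}\hat\psi(x)-\phi(x)\|_\infty\le\varepsilon\quad\text{for every }x\in\mathcal X\text{ with }\hat\psi(x)\ne\perp.$$

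The second conclusion also holds for inputs outside the support of $\mathcal D$. A new task is now an $m$-dimensional regression, however many parameters $\phi$ has. All proofs are in the supplementary material.

**Corollary 2.** *Let $\hat\psi$ satisfy the conclusions of Theorem 1. Given $N_0\ge2$ examples of a target task $f=\langle\omega,\phi\rangle$, one can compute in polynomial time a predictor $\hat f$ with*
$$\mathbb E\|\hat f-f\|_{L^2(\mathcal D)}^2=O\Big(\frac{m\log N_0}{N_0}+\varepsilon+\varepsilon^2\|\omega\|_1^2\Big).$$

**Automata and circuits.** For automata, let $\mathcal D$ be any distribution on $\mathcal X\subseteq\Sigma^L$. An example of the task $\omega$ is a string labelled at one position. Formally, it is a triple $(x,t,y)$ with $x\sim\mathcal D$, $t$ uniform in $[L]$, $y\in[-1,1]$ and $\mathbb E[y\mid x,t]=\alpha^\top\mathbf A^{x_1\cdots x_t}\omega$. If $\mathcal D$ is a known product distribution or Markov chain, the labelled prefix alone suffices, because the learner can sample the rest.

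**Corollary 3.** *Suppose that $\alpha^\top\mathbf A^u$ has entries in $[-1,1]$ for every prefix $u$ of a string in $\mathcal X$, and that $\mathbf A^u$ has entries in $[-S_0,S_0]$ for every substring $u$. Suppose also that $\mathbb E[\omega\omega^\top]\succeq\lambda\mathbf I$. Then the conclusions of Theorem 1 hold for $\phi(x)=(\alpha^\top\mathbf A^{x_1\cdots x_t})_{t\in[L]}$ and $m=nL$, using two examples per task and time*
$$\mathrm{poly}(n,|\Sigma|,L,S_0,1/\lambda,1/\varepsilon,\log(1/\beta)).$$

Deterministic, stochastic and orthogonal transition matrices all have $S_0=1$.

**Corollary 4.** *Let $\phi_1,\dots,\phi_n:\{\pm1\}^d\to\{\pm1\}$ be the gates of any Boolean circuit of fan-in two. Let each task be a uniformly random, undisclosed gate, with labels flipped independently with probability $\rho<1/2$. Then, under any input distribution, the conclusions of Theorem 1 hold with $m=n$, using two examples per task and time $\mathrm{poly}(n,d,1/(1-2\rho),1/\varepsilon,\log(1/\beta))$.*

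**The learning algorithm.** We first describe the algorithm in terms of statistical queries to $\psi$. Two difficulties shape it. First, regressing each layer on an estimate of the previous ones loses a factor at every layer, which gives a bound exponential in $L$. Second, the equations $F(x,\mathbf B\psi(x))=0$ are nonlinear in $\psi$, while queries are linear.

We address both by linearizing at the current estimate. Let $\mu(x,v)\in\mathbb R^D$ list the monomials of degree at most $k$ in $(x,v)\in\mathbb R^{d+m}$, so that $D\le(d+m+1)^k$. Given $u=\hat\psi_{t-1}(x)\in[-1,1]^m$, set
$$z(x,v)=\frac{\mu(x,u)+\partial_v\mu(x,u)(v-u)}{2k+1}.\tag{1}$$
This vector is affine in $v$, and $\|z(x,v)\|_\infty\le1$ for $v\in[-1,1]^m$. Hence, for any test $g$, each coordinate of $\mathbb E[g(x)z(x,\psi(x))]$ can be estimated within $\delta$ by $m+1$ queries of tolerance $\delta/(m+1)$.

The algorithm stores such moments as the columns of an invertible matrix $\mathbf M$. On input $x$, it looks for a value $v$ that makes $z(x,v)$ a small combination of these columns:
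$$\mathrm{val}(x)=\min_{v\in[-1,1]^m}\|\mathbf M^{-1}z(x,v)\|_1=\max_{s\in[-1,1]^D}\ \min_{v\in[-1,1]^m}\langle s,\mathbf M^{-1}z(x,v)\rangle.\tag{2}$$
These are dual linear programs. Let $v(x)$ and $s(x)$ be the optimal solutions returned by a fixed deterministic polynomial-time solver.

---

**Algorithm 1** `MT-Newton`: learning a compositional representation

**Input:** Query access to $\psi$, a depth $L$, a threshold $K\ge1$ and a precision $\delta\le1$.

1. Let $\hat\psi_0\equiv0$.
2. **For** $t=1$ **to** $2L$, perform steps 3–7.
3. Let $\mathcal A=\{x:\hat\psi_{t-1}(x)\ne\perp\}$, define $z$ on $\mathcal A$ by (1), and set $\mathbf M=\delta\mathbf I$.
4. While some $|(\mathbf M^{-1})_{ij}|>2/\delta$, replace column $i$ of $\mathbf M$ by $\delta\mathbf e_j$.
5. For each $i\in[D]$, obtain an estimate $\hat{\mathbf m}_i$ of $\mathbf m_i=\mathbb E[1_{\mathcal A}(x)s_i(x)z(x,\psi(x))]$ with $\|\hat{\mathbf m}_i-\mathbf m_i\|_\infty\le\delta$.
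6. If some $|(\mathbf M^{-1}\hat{\mathbf m}_i)_i|>2$, replace column $i$ by $\hat{\mathbf m}_i$ for one such $i$ and return to step 4.
7. For $x\in\mathcal A$ with $\mathrm{val}(x)\le K$, define $\hat\psi_t(x)$ as $v(x)$ rounded toward zero to multiples of $\delta$. Elsewhere let $\hat\psi_t(x)=\perp$.
8. **Return** $\hat\psi_{2L}$, represented by the final matrices of the $2L$ rounds.

---

## 4 Theoretical Analysis

**Preserving unknown relations.** The first result makes no structural assumption on $\psi$. It says that a linear relation satisfied by the truth *on average* is satisfied by the imputed values *everywhere*.

**Proposition 1.** *Let $\psi:\mathcal X\to[-1,1]^m$ be arbitrary. Round $t$ of Algorithm 1 makes at most $D\log_2(2D/\delta)$ replacements and increases the probability of abstention by at most $4D^2/K$. Moreover, for every $\mathbf r\in\mathbb R^D$ and every $x$ with $\hat\psi_t(x)\ne\perp$,*
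$$|\langle\mathbf r,z(x,\hat\psi_t(x))\rangle|\le K\Big(\mathbb E_{x'}\big[1_{\mathcal A}(x')\,|\langle\mathbf r,z(x',\psi(x'))\rangle|\big]+2\delta\|\mathbf r\|_1\Big).$$

**Correcting earlier layers.** We apply this to the linearizations of the unknown equations $F_j$. Each round then acts as a Newton step on all layers reached so far. Suppose that $\phi=\mathbf B\psi$ as in Definition 2. Let $\mathrm{err}_\ell(\hat\psi)$ be the largest value of $|(\mathbf B\hat\psi(x)-\phi(x))_j|$ over all $j$ in the first $\ell$ layers and all $x$ with $\hat\psi(x)\neq\perp$. An empty maximum is zero. Put
$$b=\kappa\sqrt m,\qquad\Gamma=k^2b^k,\qquad\Lambda=70\,bK\Gamma^2S^2.$$
Since $\|\mathbf B\|_\infty\le b$, we always have $\mathrm{err}_\ell\le2b$.

**Proposition 2.** *If $\mathrm{err}_{\ell-1}(\hat\psi_{t-1})\le e\le1/(2S\Gamma)$ and $\mathrm{err}_\ell(\hat\psi_{t-1})\le e'\le2b$, then*
$$\mathrm{err}_\ell(\hat\psi_t)\le\Lambda(ee'+\delta).$$

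One round therefore reaches a new layer at the price of a polynomial factor in the error. The next round squares the error and recovers that loss. This is why errors do not compound with depth.

**Two examples per task.** Pairs of examples determine $\psi$ at best up to an orthogonal transformation. It suffices to answer all the queries of one run in the same orthonormal basis.

**Proposition 3.** *Let $\tau\in(0,1)$, and let $\psi$ be as in Definition 2 with $\gamma\le\tau^2/(1000m^3)$. Consider a procedure making at most $Q$ adaptive queries of tolerance $\tau$. It can be simulated with $O(m\log(2m/\tau))$ restarts, using two examples from each of $\mathrm{poly}(m,Q,1/\tau)\log(2/\beta)$ tasks. With probability at least $1-\beta$, the last run finishes and all its answers are valid for $\mathbf U\psi$, for a single orthogonal matrix $\mathbf U$. Apart from evaluating the submitted tests, the simulation has polynomial overhead.*

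**Computational complexity.** Evaluating $\hat\psi_t$, or any test used in round $t$, takes $O(t)$ linear programs of size polynomial in $D$ and $m$. The rounding in step 7 prevents bit lengths from growing between rounds. Each test is specified by at most $2L$ numerical matrices, so restarts do not make tests more expensive.

## 5 Lower Bounds

In noisy parity with secret $s\in\{\pm1\}^T$, an example is a uniform subset $I\subseteq[T]$ together with a label $y\in\{\pm1\}$ of mean $\chi(I)/2$, where $\chi(I)=\prod_{i\in I}s_i$. We use the standard assumption that no polynomial-time algorithm finds, with probability $2/3$ for every secret, an efficient predictor agreeing with $\chi$ on $9/10$ of the subsets. Encoding parities in automata is classical [16, 23].

**Theorem 5.** *Assume that noisy parity is hard. Consider the setting of Corollary 3 with $n=2$, and let the learner also draw examples of a target task. In each of the following cases, no algorithm running in time $\mathrm{poly}(|\Sigma|,L)$ predicts the target on whole strings with squared error $1/40$ and success probability $9/10$:*

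1. *$S_0=1$ and $\lambda=1/8$, with one example per source task;*
2. *$S_0=1$ and $\mathbb E[\omega\omega^\top]$ has rank $n-1$, with any number of examples per task;*
3. *$S_0=1$ and $\lambda\le1/8$, with at most $1/(40\lambda)$ source tasks;*
4. *$\lambda=1/8$ and $S_0$ is a power of two, with at most $S_0/10$ source examples.*

Thus two examples per task are optimal, and one missing dimension restores hardness. The dependence on $1/\lambda$ and $S_0$ cannot be made subpolynomial. The tasks in case 2 are identical, hence maximally related in the sense of [24], so relatedness alone does not give the computational benefit.

## 6 Conclusion

Diverse tasks make a compositional representation of bounded sensitivity learnable in polynomial time, at any polynomial depth and from two examples per task. For recurrent models, the spanning condition is the usual diversity condition on the readout vectors.

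The result has limits. Its polynomial is large, its output is a sequence of linear programs rather than an automaton, and it concerns regression under a common input distribution. For a feedforward network, the tasks must span intermediate layers as well as the last one. We do not know which non-rational activations admit a similar theorem.

# Supplementary Material

## 1 Proofs

### 1.1 Proof of Proposition 1

Write $z^*(x)=z(x,\psi(x))$ for $x\in\mathcal A$.

*Termination.* Replacing column $i$ of $\mathbf M$ by a vector $\mathbf a$ multiplies the determinant by $(\mathbf M^{-1}\mathbf a)_i$. Every replacement in step 4 or 6 therefore more than doubles $|\det\mathbf M|$, and $\mathbf M$ stays invertible. Initially the determinant is $\delta^D$. All entries are at most $1+\delta\le2$ in absolute value, so Hadamard's inequality gives $|\det\mathbf M|\le(2\sqrt D)^D$. The bound on the number of replacements follows.

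*Abstention.* Consider the final matrix. Since $\psi(x)\in[-1,1]^m$, equation (2) gives
$$\mathrm{val}(x)\le\langle s(x),\mathbf M^{-1}z^*(x)\rangle\qquad(x\in\mathcal A).$$
At termination, $|(\mathbf M^{-1}\hat{\mathbf m}_i)_i|\le2$ for all $i$, and all entries of $\mathbf M^{-1}$ are at most $2/\delta$ in absolute value. Hence
$$\mathbb E[1_{\mathcal A}\,\mathrm{val}]\le\sum_{i=1}^D(\mathbf M^{-1}\mathbf m_i)_i\le D\Big(2+D\cdot\frac2\delta\cdot\delta\Big)\le4D^2.$$
By Markov's inequality, the set of $x\in\mathcal A$ with $\mathrm{val}(x)>K$ has probability at most $4D^2/K$.

*Relations.* Each column of $\mathbf M$ is either some $\delta\mathbf e_j$, or lies within $\ell_\infty$ distance $\delta$ of $\mathbb E[1_{\mathcal A}\,g\,z^*]$ for some test $g$. In both cases,
$$|\langle\mathbf r,\mathbf M_{:,i}\rangle|\le\mathbb E\big[1_{\mathcal A}|\langle\mathbf r,z^*\rangle|\big]+\delta\|\mathbf r\|_1.$$
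If $\hat\psi_t(x)\ne\perp$, then $z(x,v(x))$ is a combination of the columns whose coefficients have $\ell_1$ norm at most $K$. So $|\langle\mathbf r,z(x,v(x))\rangle|$ is at most $K$ times the right-hand side.

Finally, an affine function bounded by $1$ on the cube has a gradient of $\ell_1$ norm at most $1$. Rounding $v(x)$ thus changes each coordinate of $z$ by at most $\delta$. This adds at most $\delta\|\mathbf r\|_1\le K\delta\|\mathbf r\|_1$ to the bound. $\square$

### 1.2 Proof of Proposition 2

For $h\in\mathbb R^n$, let $|h|_\ell$ be the largest absolute value of a coordinate in the first $\ell$ layers. All derivatives of $F_j$ below are with respect to $h$.

*Second derivatives.* Let $j$ be in the first $\ell$ layers and let $\|h\|_\infty\le b$. Each monomial of $F_j$ has at most $k$ factors, all bounded by $b$, and at most one factor belongs to layer $\ell$. Differentiating twice produces at most $k^2$ terms per monomial. As $F_j$ has weight at most $1$,
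$$|\nabla^2F_j(x,h)[w,w']|\le\Gamma\max\big(|w|_{\ell-1}|w'|_\ell,\ |w|_\ell|w'|_{\ell-1}\big).\tag{3}$$
If $j$ is in the first $\ell-1$ layers, the right-hand side can be replaced by $\Gamma|w|_{\ell-1}|w'|_{\ell-1}$.

*The linearized equations hold approximately.* For $x\in\mathcal A$, put $a=\mathbf B\hat\psi_{t-1}(x)$ and
$$\tilde F_j(x,v)=F_j(x,a)+\langle\nabla F_j(x,a),\mathbf Bv-a\rangle.$$
The polynomial $(x,v)\mapsto F_j(x,\mathbf Bv)$ has degree at most $k$ and weight at most $b^k$. By (1) and the chain rule,
$$\tilde F_j(x,v)=\langle\mathbf r_j,z(x,v)\rangle$$
for a vector $\mathbf r_j$ that does not depend on $x$ and satisfies $\|\mathbf r_j\|_1\le(2k+1)b^k\le3\Gamma$.

The segment from $a$ to $\phi(x)$ lies in $[-b,b]^n$, and $F_j(x,\phi(x))=0$. For $j$ in the first $\ell$ layers, Taylor's theorem and (3) therefore give
$$|\tilde F_j(x,\psi(x))|\le\Gamma ee'\qquad\text{for all }x\in\mathcal A.$$
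Now fix $x$ with $\hat\psi_t(x)\ne\perp$. Proposition 1 gives
$$|\tilde F_j(x,\hat\psi_t(x))|\le K(\Gamma ee'+6\Gamma\delta).$$
Let $\Delta=\mathbf B\hat\psi_t(x)-\phi(x)$. The difference of these two values of $\tilde F_j$ is $\langle\nabla F_j(x,a),\Delta\rangle$, so
$$|\langle\nabla F_j(x,a),\Delta\rangle|\le\zeta:=7K\Gamma(ee'+\delta).\tag{4}$$

*Inverting the Jacobian.* The matrix $\mathbf J=\mathbf J(x)$ is block lower triangular. The inverse of a leading block is therefore a leading block of $\mathbf J^{-1}$, and $|\Delta|_i\le S|\mathbf J\Delta|_i$ for every $i$.

We compare $\nabla F_j(x,a)$ with $\nabla F_j(x,\phi(x))$ by integrating the second-derivative bounds along the segment. On the first $\ell-1$ layers, (4) yields
$$|\Delta|_{\ell-1}\le S\big(\zeta+\Gamma e|\Delta|_{\ell-1}\big).$$
Since $S\Gamma e\le1/2$, we get $|\Delta|_{\ell-1}\le2S\zeta$. On the first $\ell$ layers, it yields
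$$|\Delta|_\ell\le S\big(\zeta+\Gamma e|\Delta|_\ell+\Gamma e'|\Delta|_{\ell-1}\big).$$
Using $e'\le2b$, we conclude that
$$|\Delta|_\ell\le2S\zeta(1+4b\Gamma S)\le10b\Gamma S^2\zeta=\Lambda(ee'+\delta).\qquad\square$$

### 1.3 Proof of Proposition 3

The quantities $\mathbb E[g(x)]$ are estimated by sample averages. It remains to handle $\bar g=\mathbb E[g(x)\psi(x)]$, which satisfies $\|\bar g\|_2\le1$.

*Estimating Gram matrices.* By Definition 2, the variable $g(x)g'(x')yy'\in[-1,1]$ has mean within $\gamma$ of $\langle\bar g,\bar g'\rangle$. Put $\eta=\tau/(5m)$, so that $\gamma\le\eta^2/(20(m+1))$. Given at most $m+1$ tests, averaging over fresh tasks estimates each entry of their Gram matrix within $\eta^2/(10(m+1))$. We thus obtain a symmetric estimate with spectral error at most $\eta^2/10$.

We assume below that all estimates have the required accuracy. There will be polynomially many of them, so Hoeffding's inequality [20] and a union bound give the stated sample size.

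*Fixing a basis.* We maintain tests $w_1,\dots,w_m$, initially zero, and write $\mathbf W=[\bar w_1\ \cdots\ \bar w_m]$. At the start of each run, estimate $\eta^2\mathbf I+\mathbf W^\top\mathbf W$. The estimate has eigenvalues at least $0.9\eta^2$. An approximate Cholesky factorization then gives a rational square matrix $\mathbf V$ with
$$\|\mathbf V^\top\mathbf V-\mathbf W^\top\mathbf W\|_2\le2\eta^2.$$
Positive semidefinite matrices satisfy $\|\mathbf P^{1/2}-\mathbf Q^{1/2}\|_2\le\|\mathbf P-\mathbf Q\|_2^{1/2}$ [5, Theorem X.1.1]. The polar decompositions of $\mathbf V$ and $\mathbf W$ therefore give an orthogonal $\mathbf U$ with
$$\|\mathbf U\mathbf W-\mathbf V\|_2\le\sqrt2\,\eta.\tag{5}$$
This $\mathbf U$ stays fixed during the run.

On a query $w_0=g$, let $\mathbf G$ be $\eta^2\mathbf I$ plus the Gram matrix of $\bar w_0,\dots,\bar w_m$. Its estimate satisfies $0.9\,\mathbf G\preceq\hat{\mathbf G}\preceq1.1\,\mathbf G$. Let $\mathbf H=\hat{\mathbf G}^{-1}$.

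*Restarting.* If $\mathbf H_{ii}>2\mathbf H_{00}$ for some $i\ge1$, replace $w_i$ by $g$ and restart the procedure. By the cofactor formula, this multiplies $\det(\eta^2\mathbf I+\mathbf W^\top\mathbf W)$ by
$$\frac{(\mathbf G^{-1})_{ii}}{(\mathbf G^{-1})_{00}}\ge\frac{0.9}{1.1}\cdot2>\frac32.$$
The determinant always lies between $\eta^{2m}$ and $2^m$. Hence there are $O(m\log(2m/\tau))$ restarts.

*Answering.* Otherwise, let $\mathbf c=\mathbf H\mathbf e_0/\mathbf H_{00}$. Then $c_0=1$, and $|c_i|\le\sqrt2$ because $\mathbf H$ is positive definite.

The $m+1$ vectors $\bar w_i\in\mathbb R^m$ are linearly dependent, so $\mathbf G$ has the eigenvalue $\eta^2$. Thus
$$(2m+1)\mathbf H_{00}\ge\operatorname{tr}\mathbf H\ge\frac1{1.1\eta^2}.$$
Writing $\mathbf c'=(c_1,\dots,c_m)$, we obtain
$$\|\bar g+\mathbf W\mathbf c'\|_2^2\le\mathbf c^\top\mathbf G\mathbf c\le\frac{\mathbf c^\top\hat{\mathbf G}\mathbf c}{0.9}=\frac1{0.9\,\mathbf H_{00}}\le4m\eta^2.$$
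We answer $-\mathbf V\mathbf c'$. By (5),
$$\|\mathbf U\bar g+\mathbf V\mathbf c'\|_2\le2\sqrt m\,\eta+\sqrt2\,\eta\cdot\sqrt{2m}\le\tfrac45\tau.$$
The answer is therefore valid for $\mathbf U\psi$, and it remains valid after rounding to $O(\log(2/\tau))$ bits per coordinate. $\square$

### 1.4 Proof of Theorem 1

Let $K=8LD^2/\varepsilon$, and let $\delta$ be the largest power of two not exceeding $\varepsilon/(25b^2\Lambda^4)$. Run Algorithm 1 through Proposition 3 with $\tau=\delta/(m+1)$.

By Proposition 1, a run with valid answers makes $O(LmD^3\log(2D/\delta))$ queries. We stop any run that exceeds this bound. The number of tasks, the running time and the required bound on $\gamma$ are then as stated, for a large enough absolute constant $c$.

With probability at least $1-\beta$, the last run is a valid execution for some $\mathbf U\psi$. Replace $(\psi,\mathbf B)$ by $(\mathbf U\psi,\mathbf B\mathbf U^\top)$, which preserves Definition 2. By Proposition 1, the total probability of abstention is at most $2L\cdot4D^2/K=\varepsilon$.

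Set $e_0=2\Lambda\delta$ and $e_1=5b\Lambda^2\delta$. The choice of $\delta$ ensures that
$$e_0\le\varepsilon,\qquad e_0\le e_1\le\frac1{2S\Gamma},\qquad e_1^2\le\delta.$$
We prove by induction that $\mathrm{err}_\ell(\hat\psi_{2\ell})\le e_0$. This is trivial for $\ell=0$. If it holds for $\ell-1$, then Proposition 2 with $(e,e')=(e_0,2b)$ gives
$$\mathrm{err}_\ell(\hat\psi_{2\ell-1})\le\Lambda(2be_0+\delta)\le e_1.$$
A second application, with $(e,e')=(e_1,e_1)$, gives
$$\mathrm{err}_\ell(\hat\psi_{2\ell})\le\Lambda(e_1^2+\delta)\le e_0.$$
Taking $\ell=L$ proves the theorem, with $\hat{\mathbf B}$ equal to the transformed $\mathbf B$. $\square$

### 1.5 Proofs of Corollaries 2–4

*Corollary 2.* We use [11, Theorem 11.3]. For labels in $[-1,1]$, it states that least squares over an $m$-dimensional space $\mathcal F$, truncated to $[-1,1]$, has expected squared error at most
$$O(m\log N_0/N_0)+8\inf_{g\in\mathcal F}\|g-f\|_{L^2(\mathcal D)}^2.$$
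Replace $\perp$ by $0$ and let $\mathcal F$ be the span of the coordinates of $\hat\psi$. The function $\omega^\top\hat{\mathbf B}\hat\psi\in\mathcal F$ differs from $f$ by at most $1$ where $\hat\psi$ abstains, and by at most $\varepsilon\|\omega\|_1$ elsewhere. So the infimum is at most $\varepsilon+\varepsilon^2\|\omega\|_1^2$. $\square$

*Corollary 3.* Encode $x$ by the indicators $x_{t,\sigma}$, so that $d=L|\Sigma|$. Discard letters that do not occur in $\mathcal X$. With $h_0=\alpha$ and $C=1+n|\Sigma|S_0$, use the equations
$$F_t(x,h)=\frac1C\Big(h_t-\sum_\sigma x_{t,\sigma}(\mathbf A^\sigma)^\top h_{t-1}\Big).$$
Their coordinates have degree at most $2$ and weight at most $1$. For $s\le t$, block $(t,s)$ of $\mathbf J^{-1}$ is $C(\mathbf A^{x_{s+1}\cdots x_t})^\top$, and the other blocks vanish. Thus $\phi$ has sensitivity at most $CnLS_0$.

Keep only the tasks whose two examples have the same position $t$, which happens with probability $1/L$. The retained pairs come from an environment with readout vector $\mathbf e_t\otimes\omega$, where $t$ is uniform. Its second moment is at least $(\lambda/L)\mathbf I$. Apply Example 2(a) and Theorem 1. $\square$

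*Corollary 4.* Let $\theta(u)=(3u-u^3)/2$. This polynomial has weight $2$ and satisfies $\theta(\pm1)=\pm1$ and $\theta'(\pm1)=0$. A gate with inputs $u,u'$ is a multilinear polynomial $P_j(u,u')$, of weight at most $2$ by Parseval's identity. Take
$$F_j=\tfrac19\big(h_j-P_j(\theta(u),\theta(u'))\big),$$
which has degree at most $6$ and weight at most $1$. At Boolean values, $\mathbf J=\mathbf I/9$. Hence $S=9$, whatever the depth $L\le n$. The readout vector is $(1-2\rho)\mathbf e_j$ for a uniform $j$, so Example 2(a) applies with $\lambda=(1-2\rho)^2/n$. $\square$

### 1.6 Proof of Theorem 5

Let $\Sigma=\{0,1,\dots,T,\#\}$. Encode $I\subseteq[T]$ as $x_1\cdots x_T\#$, where $x_i=i$ if $i\in I$ and $x_i=0$ otherwise. Take
$$\alpha=\mathbf e_1,\qquad\mathbf A^0=\mathbf I,\qquad\mathbf A^i=\begin{pmatrix}s_i&0\\0&1\end{pmatrix},\qquad\mathbf A^{\#}=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
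All products are signed permutation matrices, so $S_0=1$. The state is $(\pm1,0)$ at positions up to $T$ and $(0,\chi(I))$ at the end. Labels take values in $\{\pm1\}$, and the target is $\omega^*=\mathbf e_2/2$.

A target label is either a fair coin or a noisy parity label, so target examples can be simulated. If a predictor has squared error at most $1/40$, its sign differs from $\chi$ with probability at most $1/10$. It therefore suffices to simulate the source data within total variation distance $1/10$. The learner would then solve noisy parity with probability at least $4/5$.

1. Let $\omega$ be uniform on $\{\pm\mathbf e_1/2,\pm\mathbf e_2/2\}$, so that $\mathbb E[\omega\omega^\top]=\mathbf I/8$. By symmetry, the single label of each task is an independent fair coin.

2. Let $\omega=\omega^*$ always. Source examples are then target examples.

3. Let $\omega=\mathbf e_1/2$ with probability $4\lambda$ and $\omega=\omega^*$ otherwise. The second moment is at least $\lambda\mathbf I$. With probability at least $9/10$, all the tasks drawn equal $\omega^*$.

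4. Write $S_0=2^j$ and use the environment of case 1. Change $\alpha$ to $2^{-j}\mathbf e_1$, and append $j$ copies of a new letter with matrix $\mathrm{diag}(1,2)$. States stay in $[-1,1]^2$, products over substrings have entries bounded by $S_0$, and the target on whole strings is unchanged.

   The simulator draws $\omega$ itself. At positions after $T$, the mean label is a known multiple of $\chi(I)/2$, with multiplier in $[-1,1]$. It is simulated exactly by randomly flipping a noisy parity label. At earlier positions, target labels are fair coins, and source labels have mean at most $1/S_0$ in absolute value. Replacing at most $S_0/10$ such source labels by fair coins changes the distribution by at most $1/10$. $\square$
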